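# CHAOTIC ERROR RATIOS IN A DERIVATIVE-FREE BRACKETING SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second minimization algorithm of Ghosh and Hager reflects the best point in the vertex of a parabola, in the hope that the point and its image straddle the minimizer. We study it in exact arithmetic near a minimizer of a smooth function where $f''>0$ and $f'''\ne0$. The outcome depends on $\kappa=3f''f^{(4)}/(4f'''^2)$. If $0<\kappa\le1/27$, almost every nearby start straddles from some iteration on. If $1/27<\kappa<3$, then for almost every nearby start the ratio of the two errors is Cauchy distributed, straddling has an explicit frequency less than one, and the bracket width does not converge quadratically. The bracket can stay open forever if $-1/5<\kappa<3$. If $\kappa<-1/5$ or $\kappa>3$, it closes quadratically from every nearby start that does not hit the minimizer exactly.

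## 1. INTRODUCTION

This paper studies how often a bracketing scheme of Ghosh and Hager [1] places its points on both sides of the minimizer. Their Algorithm 2 reflects the best point $x_k$ in the vertex of an interpolating parabola to obtain a point $w_k$, and then takes a Newton step on an interpolating cubic. Let us say that iteration $k$ *straddles* if the minimizer $\alpha$ lies strictly between $x_k$ and $w_k$. The reflection is meant to produce straddling, so that both ends of the bracket move. Ref. [1] reports straddling in more than 94% of the iterations of an experiment with quartics, but proves nothing about it. Does every run straddle eventually, and if not, what is the true frequency?

Throughout, arithmetic is exact, the starting points are close to $\alpha$, and $f$ is infinitely differentiable near $\alpha$ with $f'(\alpha)=0$, $f''(\alpha)>0$ and $f'''(\alpha)\neq0$. The answer depends on

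$$\kappa=\frac{3f''(\alpha)f^{(4)}(\alpha)}{4f'''(\alpha)^2}.$$

If $0<\kappa\le 1/27$, we prove that almost every run straddles eventually. If $1/27<\kappa<3$, almost every run straddles with limiting frequency

$$1-\frac1\pi\arctan\sqrt{\frac{\rho^2(6-\rho)}{(\rho+2)^3}},\qquad\text{where $\rho$ is the real root of }\kappa\rho^3=\rho+2. \tag{1}$$

The test function of Ref. [1] has $\kappa=1$, for which the frequency is about 85.6%.

The threshold $1/27$ also affects the speed. Following Ref. [1], we say that a sequence *converges quadratically* to zero if it is bounded by $M\beta^{2^k}$ with $0<\beta<1$. The errors $e_k=x_k-\alpha$ have this property. For $1/27<\kappa<3$ and almost every start, however, the bracket width does not, and $e_{k+1}/e_k^2$ is unbounded (Theorem 1).

Two further results cover other values of $\kappa$. If $\kappa<1/27$ or $\kappa>19+8\sqrt3$, every iteration straddles, provided the start satisfies a mild balance condition (Theorem 2). Reusing one old function value extends this to all $\kappa$. If $-1/5<\kappa<3$, there are starts arbitrarily near $\alpha$ from which the bracket never closes. If $\kappa<-1/5$ or $\kappa>3$, it closes quadratically in every run that does not hit $\alpha$ exactly (Theorem 3).

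Let us relate these results to earlier work. We know of no study of straddling beyond the experiment in Ref. [1]. Mifflin and Strodiot [2] obtain better than linear convergence of the bracket endpoints for a different method, a safeguarded quadratic fit. The study of rescaled errors as a dynamical system goes back to Akaike [3]. Pronzato, Wynn and Zhigljavsky [4] develop it for linearly convergent line searches and gradient methods. A Cauchy law is known for Newton's method applied to $x^2+1$, where the real iterates do not converge (see Refs [5, 6]). Here it appears inside a convergent iteration. Leite, Saldanha and Tomei [7] find a loss of speed in Wilkinson's shift on a thin set of starts, whereas the loss in Theorem 1 occurs almost everywhere.

Several of our tools are borrowed. Passing from a superattracting fixed point to a rational map on directions is familiar from Hubbard and Papadopol [8]. The ergodic theory of the limiting map is due to Letac [9] and Aaronson [10], and invariant cones and asymptotic phase are standard devices (see Ref. [11]). The main work is to transfer the properties of the limiting map to the algorithm, which sorts its points and is therefore discontinuous.

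## 2. THE ALGORITHM AND THE ERROR MAP

A *start* is a triple $(a,b,c)$ with $b$ strictly between $a$ and $c$ and $f(b)\le\min\{f(a),f(c)\}$. It is an *$\varepsilon$-start* if all three points are within $\varepsilon$ of $\alpha$. Algorithm 2 of Ref. [1] keeps a bracket $(a,b,c)$ and the three best points $x=b$, $y$, $z$, with $f(x)\le f(y)\le f(z)$. Let $q$ be the vertex of the parabola $P_2$ interpolating $f$ at $x,y,z$. An iteration evaluates $f$ at

$$w=2q-x\qquad\text{and}\qquad v=x-P_3'(x)/P_3''(x),$$

where $P_3$ is the cubic interpolating $f$ at $x,y,z,w$. The best three of the five points form the new triple $(x^+,y^+,z^+)$, with ties among $x,y,z$ resolved in that order. Repeated points are counted separately and interpolated in the Hermite sense.

We need only the following properties of the bracket update. The brackets are nested, the new one consists of three of the points $a,b,c,v,w$, and no evaluated point other than $b$ lies strictly between $a$ and $c$. A subscript $k=0,1,\dots$ denotes the iteration, and $d_k=|a_k-c_k|$.

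With $l=2^{1-k}d_0$, the algorithm resorts to a golden section step in the following cases:

- $P_2''=0$, or $P_3''(x)=0$, or $f[x^+,y^+,z^+]<0$;
- one of $|v-x|$, $|w-x|$ and $|y^+-x^+|+|z^+-x^+|$ exceeds $l$;
- $v$ is outside the open bracket, or $w$ is outside it and $f(w)<f(v)$.

We use no error tolerance. A run *hits* $\alpha$ if it evaluates $f$ there, and we do not follow it further.

The algorithm commutes with affine changes of the variable and with increasing affine changes of $f$. In all proofs we therefore take

$$\alpha=0,\qquad f(t)=t^2+t^3+\kappa t^4+O(t^5).$$

For any triple near zero, sorted or not, define

$$u=x+w=2q,\quad \sigma=y+z,\quad p=yz,\quad s=u/x,$$
$$m=|x|+|u|,\quad r=\max\{|x|,|y|,|z|\}.$$

In the original variable, $s_k=1+(w_k-\alpha)/(x_k-\alpha)$. Thus iteration $k$ straddles exactly when $s_k<1$. The letter $C$ denotes a generic positive constant, and $g\asymp h$ means that $|g/h|$ lies between $1/C$ and $C$.

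**Lemma 1**

Near zero, $X=(x,u,\sigma)$ is a smooth invertible function of $(x,\sigma,p)$, and

$$u=Ap+B\sigma x, \tag{2}$$

where $A$ and $B$ are smooth functions of $X$ equal to 1 at $X=0$. Moreover, $v=V_X(x,u)$, and the value of $u$ for any ordering of the triple $v,x,w$ is $U_X(x,u)$. Here $V_X$ and $U_X$ are quadratic forms whose coefficients are smooth in $X$, and

$$V_0(x,u)=\tfrac12(3x^2-\kappa u^2),\qquad U_0(x,u)=x(u-x). \tag{3}$$

*Proof.* By Whitney's theorem on even functions [12], a smooth function of $(x,y,z)$ that is symmetric in $y,z$ is a smooth function of $(x,\sigma,p)$. Differentiating $f(t)-P_2(t)=(t-x)(t-y)(t-z)f[x,y,z,t]$ at $t=0$ gives

$$u=-\frac{P_2'(0)}{f[x,y,z]}=\frac{(p+\sigma x)f[x,y,z,0]-px\,f[x,y,z,0,0]}{f[x,y,z]}.$$

This proves (2). Since $\partial u/\partial p=1$ at zero, the change of variables is invertible.

For the cubic we have $xP_3''(x)-P_3'(x)=3f[x,y,z,w]x^2-P_3'(0)$. Its error formula then gives

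$$P_3''(x)\,v=3f[x,y,z,w]x^2-(pu+\sigma xw)f[x,y,z,w,0]+pxw\,f[x,y,z,w,0,0].$$

Substitute $w=u-x$, and in the term $pu$ substitute $p=(u-B\sigma x)/A$. This yields $V_X$, since $P_3''(x)=2$ at $X=0$.

Finally, $q$ is symmetric in the three nodes. Applied to $(v,x,w)$, formula (2) gives the value $A^+xw+B^+uv$, where $A^+$ and $B^+$ are evaluated at the new triple. This yields $U_X$. □

When the new triple is $(v,x,w)$, equations (3) suggest that $s^+$ is close to $R(s)$, where

$$R(s)=\frac{2(s-1)}{3-\kappa s^2}.$$

The next lemma lists the other possible steps and disposes of the safeguards.

**Lemma 2**

For small $\varepsilon$, a run from an $\varepsilon$-start has the following properties as long as it has not hit $\alpha$.

(a) No golden section step occurs, $r_{k+1}\le2m_k$, and $m_{k+1}\le Cm_k^2$.

(b) Up to the order of its last two entries, the new triple has one of three forms:

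- (N) $(v,x,w)$.
- (L) $(\xi,v,\omega)$ with $\{\xi,\omega\}=\{x,w\}$. In this case $|\xi|\le\Lambda\omega^2$ for a constant $\Lambda$.
- (Y) $(v,x,y)$. In this case $|y|\le(1+O(\varepsilon))|x|$ and $s=O(\varepsilon)$.

(c) If $t_1<0<t_2$ were evaluated before iteration $k$ and both differ from $x_k$, then $d_k\le t_2-t_1$.

*Proof.* Near zero, $f$ is strictly monotone on each side of zero, so every bracket contains zero. For points of size $O(\varepsilon)$,

$$f(t)\le f(t')\quad\text{implies}\quad |t|\le(1+O(\varepsilon))|t'|. \tag{4}$$

We use induction on $k$. Lemma 1 and (4) give

$$u=O(\varepsilon|y|),\qquad |w|\le m\le(1+O(\varepsilon))|y|,\qquad v=O(m^2).$$

Hence $f(v)<f(y)$, and the new triple consists of $x$, $v$ and the better of $w,y$. It follows that $r^+\le(1+O(\varepsilon))m$ and $x^+=O(m^2)$. By (2), $u^+=O(m^2)$ too. This proves the inequalities in (a).

If $y$ is kept, then $|y|\le(1+O(\varepsilon))(|x|+|u|)$. This gives the two estimates in (Y), and $v=O(x^2)$ is the best point. If $w$ is kept and $v$ does not come first, then $\xi=O(m^2)$ and $\omega\asymp m$. This proves (b).

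Now consider the safeguards. The second divided differences are near 1 and $P_3''(x)$ is near 2. The three lengths compared with $l$ are at most $3m_k$. Since $m_0\le(\frac12+O(\varepsilon))d_0$ and $m_{j+1}\le m_j/2$, we have $3m_k\le l$. Also, $f(v)<f(y)\le\min\{f(a),f(c)\}$. So $v$ is inside the open bracket, and $f(w)>f(v)$ if $w$ is outside it. This completes (a).

In (c), the bracket contains zero and has neither $t_1$ nor $t_2$ in its interior. □

In particular, $m_k$ converges quadratically.

## 3. TYPICAL RUNS

In this section $0<\kappa<3$, so that $\nu=\sqrt{3/\kappa}>1$. The identity

$$R(s)=-\frac1{\kappa\nu}\left(\frac{\nu-1}{s-\nu}+\frac{\nu+1}{s+\nu}\right)$$

shows that $R$ maps the upper half-plane into itself. Let $\theta=\arctan s$, taken modulo $\pi$, be the direction of the vector $(x,u)$. In this coordinate $R$ is a smooth circle map $\widehat R$ with positive derivative. Its lift to the real line, also denoted $\widehat R$, is a diffeomorphism.

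We first describe the orbits of $R$. The following lemma is a special case of known results on inner functions [9, 10, 13]; we include the short proof.

**Lemma 3**

Let $g(s)=\kappa s^3-s-2$.

(a) If $0<\kappa\le1/27$, the largest negative root $s_*$ of $g$ lies in $[-3,-2)$, and almost every real orbit of $R$ converges to $s_*$.

(b) If $1/27<\kappa<3$, then $g$ has exactly one real root $\rho$, with $1<\rho<\min\{6,\nu\}$. Almost every real orbit of $R$ is equidistributed with respect to the Cauchy law

$$d\mu=\frac{\operatorname{Im}\zeta}{\pi|s-\zeta|^2}\,ds,\qquad \zeta=\frac\rho2\left(-1+i\sqrt{\frac{6-\rho}{\rho+2}}\right). \tag{5}$$

*Proof.* We have $R(s)-s=g(s)/(3-\kappa s^2)$. If $H$ is the Poisson extension of a bounded function $h$ to the upper half-plane, then $H\circ R$ is the extension of $h\circ R$.

(a) The location of $s_*$ follows from $g(-3)\ge0$ and $g<0$ on $[-2,0]$. On $(s_*,0]$ we have $s_*<R(s)<s$, so these points converge to $s_*$. If $\kappa<1/27$, then $R'(s_*)=2(s_*+1)/(s_*-1)\in(0,1)$. If $\kappa=1/27$, then $s_*=-3$ and $R(s)=s-(s+3)^2/8+\cdots$.

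In both cases the basin of $s_*$ is open in the complex plane, so it contains a point $t$ of the upper half-plane. In the second case, orbits in the basin are tangent to the attracting direction, so $\arg(R^n(t)-s_*)\to0$ (see Ref. [14, Section 10]).

Let $h$ be the indicator of the real points whose orbits do not converge to $s_*$. It is invariant. It vanishes near $s_*$ in the first case and on $(s_*,0)$ in the second. Therefore $H(t)=H(R^n(t))\to0$, and $h=0$ almost everywhere.

(b) The discriminant $4\kappa(1-27\kappa)$ of $g$ is negative. Also $g(1)<0$, while $g(6)>0$ and $g(\nu)>0$. The roots have sum zero and product $2/\kappa=2\rho^3/(\rho+2)$, so the nonreal roots are $\zeta$ and $\bar\zeta$.

Since $R(\zeta)=\zeta$ and $H(\zeta)=\int h\,d\mu$, the measure $\mu$ is invariant. By Schwarz's lemma, $R^n(t)\to\zeta$ throughout the upper half-plane. An invariant $h$ therefore has a constant extension. So $\mu$ is ergodic, and Birkhoff's theorem applies. □

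A small perturbation of a chaotic map could send every start to an atypical orbit. In addition, a typical orbit returns arbitrarily close to $s=1$ and $s=\infty$, where the sorting interferes. To handle both difficulties, we follow curves of triples.

On unsorted triples with $(x,u)\ne0$, we define five *moves*:

- the move (N), which is always allowed;
- the two moves (L), each allowed when $|\xi|\le\Lambda\omega^2$;
- the move (Y), allowed when $|y|\le2|x|$, and the same move with $z$ in place of $y$.

Each step of the algorithm is an allowed move, up to the order of the last two entries. By Lemma 1, each allowed move satisfies $r^+\le2m$ and $m^+\le Cm^2$. Hence, if $r_0\le\varepsilon$ and $\varepsilon$ is small, any sequence of allowed moves satisfies

$$r_k\le\varepsilon_k:=16\,\varepsilon\,2^{-2^k}. \tag{6}$$

Let $\gamma>0$, and let a dot denote differentiation along a curve. A $C^1$ curve of triples is *admissible* if $(x,u)\neq0$, $\dot\theta\ne0$ and

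$$|\dot\sigma|\le\gamma|\dot\theta|,\qquad |\dot x|+|\dot u|\le\gamma^2|\dot\theta|.$$

It is *short* if $\theta$ varies by at most $\pi/8$.

**Lemma 4**

There are positive constants $\gamma$, $\bar r$ and $N$ with the following property. On a short admissible curve with $r\le\bar r$, the set where a given move is allowed is a union of at most $N$ intervals. On each of them the image curve is short and admissible, and $|\dot\theta^+|\ge|\dot\theta|/N$.

*Proof.* We take $\gamma$ small and $\bar r\le\gamma^2$; the constants below depend on neither. Note that $\dot X=O(\gamma\dot\theta)$, and that $V_X(x,u)$ and $U_X(x,u)$ have derivatives $O(r\dot\theta)$. For each move we show that $(x^+,u^+)\ne0$ and

$$|\dot\theta|\le C|\dot\theta^+|,\qquad|\dot\sigma^+|\le C\gamma^2|\dot\theta^+|,\qquad|\dot x^+|+|\dot u^+|\le Cr|\dot\theta^+|. \tag{7}$$

We also show that the allowed set has at most three components, and that the variation of $\theta^+$ on each is at most $C$. The lemma then follows by fixing $\gamma$, decreasing $\bar r$, and subdividing.

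*Move* (N). Since $\kappa\ne0,3$, the forms (3) have no common nontrivial zero. Hence $m^+\asymp m^2$, and $\theta^+$ is a smooth function of $(\theta,X)$ which equals $\widehat R(\theta)$ at $X=0$. Thus

$$\theta^+=\widehat R(\theta)+O(r),\qquad \dot\theta^+=(\widehat R'(\theta)+O(r))\dot\theta+O(|\dot X|). \tag{8}$$

So $\dot\theta^+\asymp\dot\theta$. Since $\sigma^+=u$, all the claims follow.

*Move* (L). Put $\tau=\xi/\omega=(s-1)^{\pm1}$. The move is allowed when $|\tau|\le\Lambda|\omega|$. In the coordinate $\theta$, the zero and the pole of $\tau$ are $\pi/4$ apart. On a short curve that meets the allowed set, we therefore have $\omega\neq0$ and $\dot\tau\asymp\dot\theta$. Since $\dot\omega=O(\gamma^2\dot\theta)$, the two functions $\tau\pm\Lambda|\omega|$ are monotone in the same direction. So the allowed set is an interval.

On this interval define

$$W=A^+v/\omega^2,\qquad h=\tau/(W\omega^2),\qquad g=B^+\sigma^+.$$

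By Lemma 1, $W$ is a smooth function of $(\tau,X)$ that is close to $-\kappa/2$ or to $(3-\kappa)/2$. Formula (2) gives

$$(x^+,u^+)=W\omega^3\,(h,\,1+gh)\neq0,\qquad \dot\theta^+=\frac{h^2\dot g-\dot h}{h^2+(1+gh)^2}.$$

Since $\tau=O(\omega)$, we have $h=O(1/\omega)$ and

$$\dot h=\frac{\dot\tau-2\tau\dot\omega/\omega-\tau\dot W/W}{W\omega^2}\asymp\frac{\dot\theta}{\omega^2}.$$

Hence $|\dot h|\ge(1+h^2)|\dot\theta|/C$. Because $g=O(r)$ and $\dot g=O(\gamma\dot\theta)$, it follows that $\dot\theta^+\asymp\dot h/(1+h^2)$. This gives the first inequality in (7). It also bounds the variation of $\theta^+$, since $h$ is monotone. The other two inequalities follow from $\sigma^+=v+\omega$, $x^+=\tau\omega$ and $u^+=U_X(x,u)$.

*Move* (Y). Put $h=y/x$. By (2),

$$s=Ah(\sigma-hx)+B\sigma. \tag{9}$$

Thus $s=O(r)$ on the allowed set $|h|\le2$, and $x\ne0$ on any short curve that meets this set. If $h$ is replaced in (9) by the constant $2$ or $-2$, the difference of the two sides is strictly monotone along the curve. So $h$ takes each of these values at most once, and the allowed set has at most three components.

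On the allowed set, differentiation of (9) gives $\dot s=A(\sigma-2hx)\dot h+O(\gamma\dot\theta)$. Therefore $\dot\theta=O(r\dot h)$, and in particular $\dot h\ne0$. Since $(x^+,\sigma^+,p^+)=(v,\,x+hx,\,hx^2)$, we obtain $\dot X^+=O(r\dot h)$. Finally,

$$s^+=\frac{A^+h}{V_X(1,s)}+B^+\sigma^+,\qquad V_X(1,s)=\tfrac32+O(r).$$

So $x^+\neq0$, $s^+$ is bounded, and $\dot\theta^+\asymp\dot h$. All the claims follow. □

**Lemma 5**

Apply the move (N) repeatedly to an admissible curve on which $r$ is small, and let $\theta_k$ be the direction after $k$ moves. There is a bi-Lipschitz function $\varphi$ of $\theta_0$ such that $\theta_k-\widehat R^k(\varphi)\to0$ modulo $\pi$.

*Proof.* By (6) and (8), we can choose lifts with $\theta_{k+1}=\widehat R(\theta_k)+O(\varepsilon_k)$. For $j\ge k$ put $\varphi_k^j=\widehat R^{-(j-k)}(\theta_j)$. Then

$$|\varphi_k^{j+1}-\varphi_k^j|\le C^{j-k+1}\varepsilon_j.$$

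Since $\varepsilon_{k+i}\le2^{1-2^i}\varepsilon_k$, the limits $\varphi_k=\lim_j\varphi_k^j$ exist, and $\varphi_k^j=\theta_k+O(\varepsilon_k)$ uniformly in $j$. Also $\varphi_{k+1}=\widehat R(\varphi_k)$. So $\varphi=\varphi_0$ has the required orbit.

All the image curves are admissible, and $\dot\theta_{k+1}\asymp\dot\theta_k$. The relations $|\dot x_{k+1}|+|\dot u_{k+1}|=O(\varepsilon_k\dot\theta_k)$ and $\sigma_{k+1}=u_k$ give $\dot X_k=O(\varepsilon_{k-2}\dot\theta_k)$ for $k\ge2$. Now consider

$$\frac{d\varphi_0^j}{d\theta_0}=\prod_{k=0}^{j-1}\frac{\dot\theta_{k+1}/\dot\theta_k}{\widehat R'(\varphi_k^j)}.$$

By (8), the first two factors lie between $1/C$ and $C$, and the others are $1+O(\varepsilon_{k-2})$. The product therefore lies between two positive constants independent of $j$. Letting $j\to\infty$ completes the proof. □

**Theorem 1**

Let $0<\kappa<3$ and let $\varepsilon$ be sufficiently small. For Lebesgue almost every $\varepsilon$-start, the run does not hit $\alpha$ and has the following properties.

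(a) If $\kappa\le1/27$, then $s_k\to s_*$, all but finitely many iterations straddle, $d_k$ converges quadratically, and

$$\frac{e_{k+1}}{e_k^2}\to\left(1-\frac1{s_*}\right)\frac{f'''(\alpha)}{3f''(\alpha)}.$$

(b) If $\kappa>1/27$, then the $s_k$ are equidistributed with respect to the Cauchy law (5), and the proportion of straddling iterations tends to (1). The ratios $e_{k+1}/e_k^2$ are unbounded. The widths satisfy $d_k\le\exp(-2^{k-o(k)})$, but they do not converge quadratically.

*Proof.* On each of the regions $a<c$ and $a>c$, the map $(a,b,c)\mapsto X$ is a diffeomorphism onto an open set. The circular arcs in this set on which $\sigma$ and $x^2+u^2$ are constant are admissible for small $\varepsilon$. The asserted properties are Borel conditions on the start. By Fubini's theorem, it suffices to prove them for almost every start on a short admissible curve, which we parametrize by $\theta_0$.

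By Lemma 4, the sequences of $k$ allowed moves are described by at most $(5N)^k$ parameter intervals. On each interval a fixed sequence of moves produces a short admissible curve with $|d\theta_k/d\theta_0|\ge N^{-k}$. Every start belongs to an interval whose moves are those of its run. On each interval $x_k$ vanishes at most once, so only countably many starts hit $\alpha$.

A move other than (N) requires $\theta_k$ to be within $C\varepsilon_k$ of $0$, $\pi/4$ or $\pi/2$. The starts whose step $k$ is not of type (N) thus have measure at most $C(5N^2)^k\varepsilon_k$. This is summable. By the Borel–Cantelli lemma, almost every run has only steps of type (N) from some iteration $n$ on.

Apply Lemma 5 to each of the countably many image curves. The preimage of a null set under a bi-Lipschitz function is null. Hence, for almost every start,

$$\theta_k-\widehat R^{k-n}(\varphi)\to0, \tag{10}$$

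where $\tan\varphi$ has the typical orbit described in Lemma 3. For $k\ge n$ we also have

$$x_{k+1}/x_k^2=\tfrac12(3-\kappa s_k^2)+O\big(r_k(1+s_k^2)\big). \tag{11}$$

If $k$ is large and $s_k\in[-4,0]$, then $x_k$ and $w_k$ have opposite signs and are much larger than $x_{k+1}$ in modulus. In that case Lemma 2(c) gives

$$d_{k+1}\le2m_k. \tag{12}$$

Part (a) follows from (10)–(12) on undoing the normalization.

In part (b), equidistribution follows from (10). The frequency of $s_k\geq1$ is

$$\mu([1,\infty))=\frac1\pi\arctan\frac{\operatorname{Im}\zeta}{1-\operatorname{Re}\zeta},$$

which gives (1). The $s_k$ are unbounded, and so are the ratios (11). Visits to $[-4,0]$ have a positive limiting frequency, so the last visit before iteration $k$ occurs at $k-o(k)$. The upper bound for $d_k$ now follows from (12).

It remains to rule out quadratic convergence. Steps of type (N) satisfy $m^+\asymp m^2$, so there is a $\beta\in(0,1)$ with $m_k\ge\beta^{2^k}$ for all $k$. Let $J\subset(1,\nu)$ be a compact neighborhood of $\rho$, and fix $j\geq1$. The point $\rho$ is fixed by $R$, and the orbit of $\tan\varphi$ visits each of its neighborhoods infinitely often. By (10), there are infinitely many $k$ with $s_k,\dots,s_{k+j}\in J$.

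For large $k$ of this kind, (11) shows that $x_i$, $w_i$ and $v_i$ are positive for $k<i\le k+j$. The left endpoint of the bracket cannot move during these iterations. By (4), its modulus is at least $|x_{k+1}|/2\ge m_{k+1}/C$. Therefore $d_{k+j+1}\ge\beta^{2^{k+1}}/C$, and

$$\limsup_{i\to\infty}\,d_i^{\,2^{-i}}\ge\beta^{2^{-j}}.$$

Since $j$ is arbitrary, the upper limit is 1. □

## 4. BALANCED STARTS AND THE WORST CASE

We now drop the restriction $0<\kappa<3$. Given $0<\eta<1/2$, call a start *$\eta$-balanced* if

$$\eta\le\frac{|b-\alpha|}{\min\{|a-\alpha|,|c-\alpha|\}}\le1-\eta .$$

As $\varepsilon\to0$, the proportion by volume of $\varepsilon$-starts that are $\eta$-balanced tends to $1-2\eta$.

**Theorem 2**

Fix $f$ and $\eta$. For sufficiently small $\varepsilon$, every $\eta$-balanced $\varepsilon$-start has the following properties.

(a) If $\kappa<1/27$, or $\kappa>19+8\sqrt3$, or $\kappa$ is sufficiently close to 18, then every iteration straddles and $d_k$ converges quadratically.

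(b) If $\kappa$ is sufficiently close to 8, then iteration $k$ fails to straddle exactly when $k\equiv2\pmod 3$.

*Proof.* Suppose that $K$ is a compact set of reals which contains neither 1 nor a zero of $3-\kappa s^2$, and whose interior contains 0 and $R(K)$. By (2), $s_0=O(\varepsilon/\eta)$ lies in $K$. Also $|x_0|\le(1-\eta)|y_0|$.

Whenever $s\in K$ and $|x|\le(1-\eta)|y|$, we have $x\asymp w\asymp m$ and $v\asymp m^2$. Lemma 2(b) then forces a step of type (N). Hence $s^+=R(s)+O(\varepsilon)\in K$ and $x^+=O(\varepsilon y^+)$. By induction, $s_k\in K$ for all $k$. If $K\subset(-\infty,1)$, every iteration straddles and (12) holds for all $k$. It remains to find $K$.

If $\kappa<1/27$, take $K=[-3,1/2]$. There $3-\kappa s^2>8/3$, so $-3<R(s)<0$.

If $\kappa>3$, put $\nu=\sqrt{3/\kappa}$ and $g=\sqrt{1-3/\kappa}$. The critical points of $R$ are $1\pm g$. On $(-\nu,\nu)$ the maximum of $R$ is $M=-(1+g)/3$, and on $(-\infty,-\nu)$ the map is positive and increasing. For $g>4/5$ we have $M<-\nu$ and

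$$R(M)=\frac{(4+g)(1-g)}{5g-4}.$$

The inequality $R(M)<\nu=\sqrt{1-g^2}$ reduces to $13g^2-4g-8>0$, that is, to $\kappa>19+8\sqrt3$. In this case choose $M'\in(M,-\nu)$ and $\nu'$ with $R(M')<\nu'<\nu$. Then take $K=[-L,M']\cup[-\nu',\nu']$ with $L$ large.

For $\kappa=18$ and $\kappa=8$, take the union of the following intervals:

$$\begin{array}{llll}\kappa=18:&[-0.001,\,0.15],&[-0.67,\,-0.63],&[0.657,\,0.8];\\ \kappa=8:&[-0.07,\,0.01],&[-0.73,\,-0.66],&[2.7,\,7].\end{array}$$

Evaluation at the endpoints, and at $1-g$ when $\kappa=18$, shows that $R$ maps each interval into the interior of the next one, cyclically. These inclusions persist for nearby $\kappa$. □

The dependence on $\kappa$ can be removed without an extra function evaluation.

**Corollary 1**

For $k\ge1$, replace $P_3$ by the quartic $P_4$ that interpolates $f$ at $x_k,y_k,z_k,w_k$ and $z_0$. Then the conclusion of Theorem 2(a) holds for every $\kappa$, again for $\eta$-balanced $\varepsilon$-starts with $\varepsilon$ small.

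*Proof.* By (2), $p=O(m)$. The interpolation error formula gives

$$P_4'(0)=O\big(|z_0|\,|pu+\sigma xw|+|pxw|\big)=O(\varepsilon m^2).$$

Also $xP_4''(x)-P_4'(x)=(3+O(\varepsilon))x^2-P_4'(0)$ and $P_4''(x)=2+O(\varepsilon)$. Hence $v=\frac32x^2+O(\varepsilon m^2)$. This holds for $k=0$ as well, since $s_0=O(\varepsilon/\eta)$. The proofs of Lemma 2 and Theorem 2 use $v$ only through the estimate $v=V_0(x,u)+O(\varepsilon m^2)$. They therefore apply with $\kappa$ replaced by zero. □

We return to the unmodified algorithm and allow arbitrary starts near $\alpha$.

**Theorem 3**

(a) If $\kappa<-1/5$ or $\kappa>3$, and $\varepsilon$ is sufficiently small, then $d_k$ converges quadratically for every $\varepsilon$-start whose run does not hit $\alpha$.

(b) If $-1/5<\kappa<3$, there are starts arbitrarily near $\alpha$ whose runs do not hit $\alpha$ and in which one endpoint of the bracket is the same for all $k\ge1$. In particular, $d_k$ does not tend to zero.

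*Proof.* First let $\kappa<-1/5$. The form $V_0$ is positive definite, so $v\ge m^2/C$. Since $\kappa s^2+2s-5<0$ for all $s$, and $R(\infty)=0$, we can choose $\lambda\in(3/4,1)$ with $\sup R<\lambda$. We claim that

$$u_k\le\lambda|x_k|\qquad\text{for all }k. \tag{13}$$

By (2), this holds whenever $y_kz_k<0$, and in particular for $k=0$. Assume it holds before a given step.

- After a step (N), we have $x^+>0$ and $s^+=R(s)+O(\varepsilon)<\lambda$. The estimate is uniform in $s$ because $V_0$ is definite.
- After a step (Y), we have $x^+>0$ and $s^+=A^+xy/v+O(\varepsilon)\le\frac23+O(\varepsilon)$.
- In a step (L), $\omega>0$ would give $u=\xi+\omega\ge(1-O(\varepsilon))|x|$, contrary to (13). So $y^+z^+=v\omega<0$.

This proves the claim.

By (13), $w\le-(1-\lambda)x$ if $x>0$, and $w\le2|x|$ if $x<0$. In both cases $\min\{x,w\}\le-m/C$. Since $x_{k+2}=O(m_k^4)$, it differs from both the negative point $\min\{x_k,w_k\}$ and the positive point $v_k$. Lemma 2(c) gives $d_{k+2}\le2m_k$.

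Next let $\kappa>3$. If an iteration does not straddle, then $s>1$, and $v<0$ by Lemma 1. The step is not of type (Y), so $x^+y^+z^+=vxw<0$. By (2), $s^+\le O(\varepsilon)$. Thus at least one of any two consecutive iterations straddles.

It is therefore enough to show that $d_{k+3}\le2m_k$ when iteration $k$ straddles. This follows from Lemma 2(c) unless $x_{k+3}\in\{x_k,w_k\}$. In that case

$$f(x_{k+1})=f(x_{k+2})=f(x_{k+3})\le f(v_{k+2}),$$

so $x_{k+1}$, $x_{k+2}$ and $x_{k+3}$ are $O(m_{k+2}^2)=O(m_{k+1}^4)$. For $j=k+1,k+2$, it follows that $w_j=(1+O(\varepsilon))u_j\asymp m_j$, and hence $w_j\ne x_{k+3}$. Step $k+1$ is not of type (Y). Lemma 1, with (2) applied to the triple $(x_{k+1},v_{k+1},w_{k+1})$, gives

$$u_{k+2}=-\big(\kappa/2+O(\varepsilon)\big)w_{k+1}^3.$$

So $w_{k+1}$ and $w_{k+2}$ have opposite signs, and Lemma 2(c) applies to them. This proves (a).

Now let $-1/5<\kappa<3$. We have $R(1)=0$. If $\kappa>0$, then $R(s)\to\infty$ as $s$ increases to $\sqrt{3/\kappa}$. If $\kappa\le0$, then $R(5)=8/(3-25\kappa)>1$. Hence there are a $\delta\in(0,1)$ and a compact interval $J\subset(1,\infty)$ on which $3-\kappa s^2>0$ and $R$ takes values below 1 and above $1+\delta$.

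For small $\varepsilon$, consider the starts $(-\varepsilon,-\varepsilon^2/t,\varepsilon)$ with $t\in J$. By (2), $s_0=t+O(\varepsilon)$. The first step has type (N), with $x_1>0$ and $s_1=R(t)+O(\varepsilon)$. So for $k=1$ there is a compact interval $I_k\subset J$ with three properties: the triple, up to the order of its last two entries, is continuous in $t$; $x_k>0$; and the range of $s_k$ is $[1,1+\delta]$.

Given such an interval $I_k$, put $W=(3-\kappa)/2$. Since $w_k/x_k^3=(s_k-1)/x_k^2$ and $x_k$ is small, there is a subinterval on which $w_k/x_k^3$ has range $[W/3,2W]$. On it,

$$v_k=(W+O(\varepsilon))x_k^2\qquad\text{and}\qquad0<w_k<v_k<x_k.$$

The new triple is therefore $(w_k,v_k,x_k)$. By (2), $s_{k+1}=Wx_k^3/w_k+O(\varepsilon)$, which takes every value in $[1,2]$. So this subinterval contains an interval $I_{k+1}$ with the same three properties.

For $t\in\bigcap I_k$, the points $x_k$, $w_k$ and $v_k$ are positive for all $k\ge1$. The left endpoint of the bracket never moves again. □

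## 5. CONCLUDING REMARKS

The test function $x^4-3x^3+4x^2-3x+1$ of Ref. [1] equals $e^2+e^3+e^4$ with $e=x-1$, so it is already normalized, with $\kappa=1$. Table 1 is computed from the iterates printed in Ref. [1, Table 2]. The map $R$ predicts the last entries closely. The ratio $e_3/e_2^2\approx-9.2$ is far from the constant $1.5$ of the exact Newton method. By Theorem 1, such excursions recur forever in almost every run started near this minimizer.

Table 1. The run of Ref. [1] compared with the map $R$

| $k$ | $s_k$ | $R(s_{k-1})$ | $e_{k+1}/e_k^2$ | $(3-s_k^2)/2$ |
|---|---|---|---|---|
| 0 | −0.348 | | 1.03 | 1.44 |
| 1 | −1.315 | −0.936 | 0.50 | 0.64 |
| 2 | −4.618 | −3.642 | −9.19 | −9.16 |
| 3 | 0.611 | 0.613 | | |

The frequency (1) tends to 1 as $\kappa$ decreases to $1/27$. It is smallest at $\kappa=1/2$, where $\rho=2$ and it equals $1-\pi^{-1}\arctan\frac12\approx0.852$. The 94% of Ref. [1] is a different quantity, an average over many values of $\kappa$ of at most four initial iterations, and we do not derive it.

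All our results are local. Theorem 3 leaves open the two values $\kappa=-1/5$ and $\kappa=3$. We have no general formula for the frequency when $3\le\kappa\le19+8\sqrt3$. Theorem 2 shows that, for balanced starts, the frequencies $2/3$ and 1 both occur on subintervals of this range.

## REFERENCES

1. N. Ghosh and W. W. Hager, A derivative-free bracketing scheme for univariate minimization. *Computers Math. Applic.* **20**(2), 23–34 (1990).
2. R. Mifflin and J.-J. Strodiot, A bracketing technique to ensure desirable convergence in univariate minimization. *Math. Programming* **43**, 117–130 (1989).
3. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* **11**, 1–16 (1959).
4. L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, *Dynamical Search*. Chapman & Hall/CRC, Boca Raton, Fla (2000).
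5. G. Strang, A chaotic search for $i$. *College Math. J.* **22**, 3–12 (1991).
6. W. Chin, P. Jung and G. Markowsky, A note on invariance of the Cauchy and related distributions. arXiv:1908.04006 (2019).
7. R. S. Leite, N. C. Saldanha and C. Tomei, The asymptotics of Wilkinson's iteration: loss of cubic convergence. arXiv:0807.0415 (2008).
8. J. H. Hubbard and P. Papadopol, Superattractive fixed points in $\mathbf C^n$. *Indiana Univ. Math. J.* **43**, 321–365 (1994).
9. G. Letac, Which functions preserve Cauchy laws? *Proc. Am. Math. Soc.* **67**, 277–286 (1977).
10. J. Aaronson, Ergodic theory for inner functions of the upper half plane. *Ann. Inst. H. Poincaré B* **14**, 233–253 (1978).
11. M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*. Springer, Berlin (1977).
12. H. Whitney, Differentiable even functions. *Duke Math. J.* **10**, 159–160 (1943).
13. P. S. Bourdon, V. Matache and J. H. Shapiro, On convergence to the Denjoy–Wolff point. *Illinois J. Math.* **49**, 405–430 (2005).
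14. J. Milnor, *Dynamics in One Complex Variable*, 3rd edn. Princeton Univ. Press, Princeton, N.J. (2006).
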